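# Difference directions that make band preconditioners positive definite

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A band preconditioner with $k-1$ pairs of co-diagonals can be computed from $k$ gradient differences, but with the usual periodic directions it may be indefinite. We ask what other directions can achieve. For every $k\ge2$ we give $k$ fixed directions whose preconditioner majorizes every Hessian matrix that is nonpositive outside the band, and so inherits its positive definiteness. We characterize all directions with this property. For Hessian matrices that are nonnegative outside the band, in dimension $n\ge5$, such directions exist exactly when $k\ne2$. For strictly diagonally dominant matrices of arbitrary signs, a linear rule that is exact on band matrices and preserves positive definiteness needs precisely $n-\lceil n/k\rceil+1$ fixed directions. For Stieltjes matrices with a decreasing Toeplitz kernel and small nonnegative row sums, the condition number attained by our preconditioner is within an absolute constant of the best possible for its bandwidth. The results concern exact Hessian-vector products; positive definiteness carries over to sufficiently short difference steps.

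**Keywords:** Unconstrained optimization, truncated Newton method, band preconditioners, numerical differentiation, probing, Stieltjes matrices.

## 1 Introduction

Let a twice continuously differentiable function $F:\mathbb R^n\to\mathbb R$ be minimized by the matrix-free truncated Newton method. Write $g=\nabla F$, and let $G$ be the Hessian matrix at the current point $x$. The method has access to $G$ only through the products

$$Gv=\lim_{\varepsilon\to0}\frac{g(x+\varepsilon v)-g(x)}{\varepsilon},\tag{1}$$

and its inner conjugate gradient iteration needs a positive definite preconditioner.

For $1\le k<n$, let $\mathcal B_k$ be the space of symmetric matrices $C$ with $C_{ij}=0$ for $|i-j|\ge k$. By the *combs of period $p$* we mean the indicator vectors of the $p$ residue classes modulo $p$. Lukšan, Matonoha and Vlček [11] treat $G$ as if it belonged to $\mathcal B_k$ and determine a preconditioner by

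$$C\in\mathcal B_k,\qquad CV=GV,\tag{2}$$

where the columns of $V$ are, up to a scaling of the variables, the combs of period $k$. This is the substitution scheme of Powell and Toint [13]. It performs well in the experiments of [11], but $C$ can be indefinite for a positive definite $G$, and it is then rejected. For $k=2$, positive definiteness is proved in [11] for two classes of pentadiagonal matrices, and the tridiagonal case is pursued further in [12].

Combs are a natural choice for recovering a band matrix. When $G$ is not a band matrix, $C$ depends on $V$, and one may ask which directions should be used instead. We obtain the following answers. Here $A\succeq B$ means that $A-B$ is positive semidefinite.

(R1) Let $k\ge2$, and take the combs of period $k-1$ together with the *ramp* $[1,2,\dots,n]^T$. Then $C\succeq G$ whenever $G$ is nonpositive outside the band. No diagonal dominance or decay is needed. For the opposite sign and $n\ge5$, suitable directions exist if and only if $k\neq2$ (Theorem 5). All suitable directions are described by a geometric condition (Theorem 4).

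(R2) The sign condition cannot be replaced by diagonal dominance. A linear rule that is exact on $\mathcal B_k$ then needs $n-\lceil n/k\rceil+1$ fixed directions to preserve positive definiteness (Theorem 2).

(R3) For Stieltjes matrices with a decreasing Toeplitz kernel and small nonnegative row sums, combs and the ramp give the best condition number in $\mathcal B_k$ up to a factor independent of $n$, $k$ and the kernel (Theorem 6).

(R4) For every positive definite $G$, some $k$ directions depending on $G$ give an exactly optimal band preconditioner (Theorem 1).

A Stieltjes matrix is a positive definite matrix with nonpositive off-diagonal elements. The nonpositive sign occurs for $F(x)=\sum f_{ij}(x_i-x_j)$ with convex $f_{ij}$. The nonnegative sign occurs for $F(x)=\sum f_l(a_l^Tx)$ with convex $f_l$ and $a_l\ge0$. In both cases one may add arbitrary terms that depend on at most $k$ consecutive variables.

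The closest earlier work comes from incomplete factorization and domain decomposition, where (2) is called compensation or probing; see [5]. Two cases of (R1) are known there. One is diagonal compensation of nonnegative elements ($k=1$), see [2]. The other is the tridiagonal approximation of Axelsson and Polman [3], which uses the constant vector and the ramp ($k=2$). Il'in and Laevskii [8], [9] study the solvability of such conditions for several test vectors and the positive definiteness of the resulting factorizations. As far as we know, fixed directions with property (R1) have not been given for any $k\ge3$. Recent randomized methods address other problems: approximation in the Frobenius norm [1], or preconditioning with adaptively chosen products whose number grows with the optimal condition number [10].

Section 2 treats general directions and proves (R4) and (R2). Section 3 contains the main result (R1), and Section 4 proves (R3). Section 5 describes how the preconditioner is computed.

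## 2 Building band preconditioners from general directions

Denote the rows of $V\in\mathbb R^{n\times k}$ by $v_1^T,\dots,v_n^T$. We call $V$ *admissible* if any $k$ consecutive rows are linearly independent. The following fact is known; compare [8], [13].

**Lemma 1** *If $V$ is admissible, then (2) has exactly one solution $C=P_V(G)$ for every symmetric $G$, and $P_V$ is linear.*

**Proof** Let $C\in\mathcal B_k$ and $CV=0$. If the first $i-1$ rows of $C$ vanish, then by symmetry row $i$ is supported on at most $k$ consecutive indices, so it vanishes by admissibility. Thus $C\mapsto CV$ is injective. It maps $\mathcal B_k$ into $\{Y:V^TY\text{ is symmetric}\}$. The latter space contains $GV$, and both spaces have dimension $nk-k(k-1)/2$. □

If $k$ consecutive rows of a matrix $V$ are dependent, with coefficient vector $z$, then $zz^T\in\mathcal B_k$ and $zz^TV=0$. Hence at least $k$ directions are needed to recover band matrices, and with exactly $k$ directions admissibility is necessary.

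Let $\kappa(C^{-1}G)$ be the ratio of the extreme eigenvalues of $C^{-1}G$, and let $\kappa_k^*(G)$ be its infimum over positive definite $C\in\mathcal B_k$. We first observe that nothing is lost by looking for preconditioners of the form (2).

**Theorem 1** *For every positive definite $G$ there is an admissible $V$ such that $C=P_V(G)$ satisfies $C\succeq G$ and $\kappa(C^{-1}G)=\kappa_k^*(G)$.*

**Proof** By scaling and compactness, the set $\{C\in\mathcal B_k:G\preceq C\preceq\kappa_k^*(G)G\}$ is nonempty and compact. Choose $C$ in it with the least trace, and let $N=\ker(C-G)$.

The restriction of $N$ to any $k$ consecutive coordinates is all of $\mathbb R^k$. Otherwise some $z\ne0$ supported on these coordinates would be orthogonal to $N$, and so would lie in the range of $C-G$. For small $t>0$, the matrix $C-tzz^T$ would then belong to the same set and have a smaller trace.

Consequently, each determinant of $k$ consecutive rows is a nonzero polynomial on the space of $n\times k$ matrices with columns in $N$. The product of these polynomials is nonzero at some $V$. This $V$ is admissible and $CV=GV$. □

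These directions depend on the unknown matrix, so we turn to fixed ones. Let $e_i$ be the unit vectors and $e$ the vector of ones. For $n=4$, $k=2$ and $z=e_1-e_4$, the combs give

$$P_V(zz^T+\varepsilon I)=\begin{bmatrix}1&-1&0&0\\-1&0&1&0\\0&1&0&-1\\0&0&-1&1\end{bmatrix}+\varepsilon I .$$

This matrix is indefinite for small $\varepsilon>0$, although $zz^T+\varepsilon I$ is a strictly diagonally dominant Stieltjes matrix. Thus Theorem 9 of [11], which concerns diagonally dominant pentadiagonal matrices, fails for heptadiagonal ones. For the whole diagonally dominant class, no small set of directions helps.

**Theorem 2** *Let $V\in\mathbb R^{n\times m}$ and let $\Phi:\mathbb R^{n\times m}\to\mathcal B_k$ be linear. Suppose that $\Phi(GV)=G$ for all $G\in\mathcal B_k$, and that $\Phi(GV)$ is positive definite for every symmetric, strictly diagonally dominant $G$ with positive diagonal. Then*

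$$m\ge n-\lceil n/k\rceil+1,$$

*and equality is attained for suitable $V$ and $\Phi$.*

**Proof** Let $b-a\ge k$, $E=e_ae_b^T+e_be_a^T$ and $A=\Phi(EV)$. Applying the assumptions to $e_ae_a^T+e_be_b^T\pm E+\varepsilon I$ and letting $\varepsilon\to0$, we get

$$e_ae_a^T+e_be_b^T\pm A\succeq0.$$

For $i\notin\{a,b\}$ this gives $A_{ii}=0$, so the whole $i$-th row of $A$ vanishes. Since $A_{ab}=0$, the matrix $A$ is diagonal. By linearity, $\Phi(GV)_{ij}=G_{ij}$ for every symmetric $G$ whenever $0<|i-j|<k$.

For such $i,j$, taking $G=zz^T$ shows that $z_iz_j=0$ for all $z\in\ker V^T$. A vector space is not a union of two proper subspaces, so one of these two coordinates vanishes on all of $\ker V^T$. In other words, $e_i$ or $e_j$ lies in the range of $V$.

Let $J$ be the set of indices $j$ for which $e_j$ is not in this range. Its elements are at least $k$ apart, so $|J|\le\lceil n/k\rceil$. If $J$ is empty, then $m\ge n$. If $j\in J$, then row $j$ of $V$ is nonzero, because $\Phi(e_je_j^TV)\ne0$. The range of $V$ is therefore strictly larger than the span of $e_i$, $i\notin J$, and $m\ge n-|J|+1$.

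For equality, take $J=\{1,k+1,2k+1,\dots\}$ and use the directions $e_i$, $i\notin J$, and $\sum_{j\in J}e_j$. They reveal all elements of $G$ in the band except $G_{jj}$, $j\in J$, which we replace by the known sums $\sum_{i\in J}G_{ji}$. This rule is exact on $\mathcal B_k$ and preserves strict diagonal dominance with positive diagonal. □

## 3 Band preconditioners obtained from combs and a ramp

We now show that $k$ fixed directions suffice when the elements outside the band have a common sign, with one exceptional bandwidth for each sign. The starting point is a formula for the error $P_V(G)-G$.

Let $V$ be admissible and $u\in\mathbb R^n$. For $1\le s\le n-k+1$, define $\lambda_s=\lambda_s(u)\in\mathbb R^k$ by the interpolation conditions

$$v_j^T\lambda_s=u_j,\qquad s\le j\le s+k-1 .$$

For $1\le s\le n-k$, let $H_s\subset\mathbb R^k$ be the hyperplane spanned by $v_{s+1},\dots,v_{s+k-1}$ (so $H_s=\{0\}$ if $k=1$), and let $\nu_s\ne0$ be a normal vector of it. Since $\lambda_{s+1}-\lambda_s$ is orthogonal to $H_s$,

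$$\lambda_{s+1}-\lambda_s=d_s\nu_s\tag{3}$$

for a linear form $d_s=d_s(u)$. The common kernel of these $n-k$ forms is the range of $V$, which has dimension $k$. Hence they are linearly independent.

Call $(a,b)$ a *far pair* if $b-a\ge k$. For such a pair put

$$\xi_s=-\nu_s^Tv_a,\qquad\eta_s=\nu_s^Tv_b,\qquad a\le s\le b-k,$$

and define the symmetric matrix $S_{ab}$ by

$$u^TS_{ab}u=\sum_{s=a}^{b-k}\xi_s\eta_sd_s^2+2\sum_{a\le s<t\le b-k}\xi_s\eta_td_sd_t .\tag{4}$$

Since every $d_s$ vanishes on the range of $V$, we have $S_{ab}V=0$.

**Theorem 3** *For every admissible $V$ and every symmetric $G$,*

$$P_V(G)=G-\sum_{b-a\ge k}G_{ab}S_{ab}.\tag{5}$$

**Proof** Write $\equiv$ between quadratic forms in $u$ whose matrices differ by an element of $\mathcal B_k$. In view of $S_{ab}V=0$ and Lemma 1, it suffices to prove $2u_au_b\equiv u^TS_{ab}u$. Note that any quadratic form in a single vector $\lambda_s$ is $\equiv0$, because it involves only $k$ consecutive coordinates of $u$.

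By (3),

$$u_b=v_b^T\lambda_a+\sum_{t=a}^{b-k}\eta_td_t,\qquad u_a=v_a^T\lambda_t+\sum_{s=a}^{t-1}\xi_sd_s\quad(a\le t\le b-k).$$

As $u_a\,v_b^T\lambda_a\equiv0$, we obtain

$$u_au_b\equiv\sum_t\eta_td_t\,v_a^T\lambda_t+\sum_{s<t}\xi_s\eta_td_sd_t .\tag{6}$$

Fix $t$, choose $w$ with $\nu_t^Tw=1$, and put $h=v_a+\xi_tw\in H_t$. Then $d_t=w^T\lambda_{t+1}-w^T\lambda_t$ and $h^T\lambda_t=h^T\lambda_{t+1}$. Therefore

$$\begin{aligned}d_t\,h^T\lambda_t&=(w^T\lambda_{t+1})(h^T\lambda_{t+1})-(w^T\lambda_t)(h^T\lambda_t)\equiv0,\\2d_t\,w^T\lambda_t&=(w^T\lambda_{t+1})^2-(w^T\lambda_t)^2-d_t^2\equiv-d_t^2 .\end{aligned}$$

Since $v_a=h-\xi_tw$, it follows that $2d_t\,v_a^T\lambda_t\equiv\xi_td_t^2$. Substitution into (6) gives the claim. □

The coefficients in (4) form a single-pair matrix in the sense of Gantmacher and Krein [7]. Definiteness of such matrices is classically governed by a monotonicity condition, which here takes a geometric form.

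**Theorem 4** *Let $V$ be admissible and $\sigma\in\{-1,1\}$. The following statements are equivalent.*

*(a) $P_V(G)$ is positive definite for every positive definite $G$ with $\sigma G_{ij}\ge0$ for all $i\ne j$.*

*(b) $P_V(G)\succeq G$ for every symmetric $G$ with $\sigma G_{ab}\ge0$ for all far pairs.*

*(c) For every far pair, the segment from $-\sigma v_a$ to $v_b$ meets $H_a,\dots,H_{b-k}$ in this order. That is, there are $0\le\tau_a\le\dots\le\tau_{b-k}\le1$ with $\tau_sv_b-\sigma(1-\tau_s)v_a\in H_s$.*

**Proof** For a far pair put $c_s=\eta_s-\sigma\xi_s$. The inclusion in (c) is equivalent to

$$-\sigma\xi_s=c_s\tau_s,\qquad\eta_s=c_s(1-\tau_s).\tag{7}$$

Assume (c), and consider the step function $\varphi(\tau)=\sum_{s:\,\tau_s<\tau}c_sd_s$ on $[0,1]$. For $s\le t$, the indicators of $(\tau_s,1]$ and $(\tau_t,1]$ have covariance $\tau_s(1-\tau_t)$ with respect to Lebesgue measure. Hence (4) and (7) give

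$$-\sigma\,u^TS_{ab}u=\int_0^1\varphi^2\,d\tau-\Big(\int_0^1\varphi\,d\tau\Big)^2\ge0 .\tag{8}$$

Now (b) follows from (5). Clearly (b) implies (a).

Assume (a) and fix a far pair. Choose $\mu>0$ with $v_a+\sigma\mu v_b\ne0$, and put $z=e_a+\sigma\mu e_b$. Applying (a) to $zz^T+\varepsilon I$ and letting $\varepsilon\to0$, we get from (5)

$$zz^T-\sigma\mu S_{ab}\succeq0 .$$

Since $V^Tz\ne0$, any $u$ can be made orthogonal to $z$ by adding a vector from the range of $V$. This does not change $u^TS_{ab}u$, so $-\sigma S_{ab}\succeq0$. As the forms $d_s$ are independent, the symmetric matrix $K$ with $K_{st}=-\sigma\xi_s\eta_t$ for $s\le t$ is positive semidefinite.

Consider first the indices with $(\xi_s,\eta_s)\ne(0,0)$. For them $K_{ss}\ge0$ gives $c_s\ne0$, and (7) holds with $\tau_s=-\sigma\xi_s/c_s\in[0,1]$. The principal minor of $K$ on two such indices $s<t$ equals

$$c_s^2c_t^2\,\tau_s(1-\tau_t)(\tau_t-\tau_s).$$

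It would be negative if $\tau_s>\tau_t$, so $\tau_s\le\tau_t$. For the remaining indices (7) holds with any $\tau_s$, and we choose these values so as to keep the order. This proves (c). □

We call an admissible $V$ with these properties *safe for the sign $\sigma$*. The criterion has relatives in rigidity theory: $S_{ab}$ resembles the stress matrix of a Cauchy polygon [6], and ordered crossings characterize the maximal reach of hinged chains [4].

We use two systems, each with $k$ columns:

- $V_k^-$, for $k\ge2$, consists of the combs of period $k-1$ and the ramp.
- $V_k^+$, for $k\ge3$, consists of the combs of period $k-2$, the ramp and the vector $[1,4,\dots,n^2]^T$. We also put $V_1^+=e$.

For example, the pentadiagonal preconditioner given by $V_3^-$ uses the directions $[1,0,1,0,\dots]^T$, $[0,1,0,1,\dots]^T$ and $[1,2,3,4,\dots]^T$.

**Theorem 5**

*(1) For every $k\ge2$, the system $V_k^-$ is safe for the sign $-1$.*

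*(2) For every $k\ne2$, the system $V_k^+$ is safe for the sign $+1$.*

*(3) No system is safe for the sign $-1$ if $k=1$ and $n\ge3$. No system is safe for the sign $+1$ if $k=2$ and $n\ge5$.*

**Proof** (1) Extend the columns of $V_k^-$ to sequences indexed by all integers. They form a basis of the space of sequences whose first differences have period $k-1$. Such a sequence is zero if it vanishes at $k$ consecutive indices, so $V_k^-$ is admissible. The space is shift invariant and contains

$$\psi(j)=\Big\lfloor\frac{j-1}{k-1}\Big\rfloor,$$

which vanishes for $1\le j\le k-1$. We may therefore choose $\nu_s$ so that $\nu_s^Tv_j=\psi(j-s)$. Then

$$\xi_s=\Big\lceil\frac{s+1-a}{k-1}\Big\rceil,\qquad\eta_s=\Big\lfloor\frac{b-s-1}{k-1}\Big\rfloor .\tag{9}$$

For $a\le s\le b-k$ both numbers are positive, $\xi_s$ is nondecreasing, and $\eta_s$ is nonincreasing. Thus $\tau_s=\xi_s/(\xi_s+\eta_s)$ satisfies (7) and is nondecreasing, which is condition (c).

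(2) For $k=1$, condition (c) holds with $\tau_s=1/2$. For $k\ge3$, the extended columns form a basis of the space of sequences whose second differences have period $k-2$, and admissibility follows as before. This space contains the sequence defined by

$$\psi(1)=0,\qquad\psi(j+1)-\psi(j)=\Big\lfloor\frac{j-1}{k-2}\Big\rfloor .$$

It vanishes for $1\le j\le k-1$, is positive and decreasing for $j\le0$, and is positive and increasing for $j\ge k$. Choose $\nu_s^Tv_j=\psi(j-s)$. Then $-\xi_s=\psi(a-s)$ is positive and increasing in $s$, while $\eta_s=\psi(b-s)$ is positive and decreasing. Again (c) follows from (7).

(3) For $k=1$ and $\sigma=-1$, condition (c) requires any two of the nonzero numbers $v_1,v_2,v_3$ to have opposite signs, which is impossible.

Let $k=2$ and $\sigma=1$, and write $[ij]=\det(v_i,v_j)$. We may take $\nu_s^Tv=\det(v_{s+1},v)$. By (7), condition (c) implies $[ja][jb]\ge0$ for $a<j<b$. The inequality is strict for three consecutive indices, by admissibility. Hence:

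- the triples $(1,2,3)$ and $(1,2,4)$ give $[23][24]\ge0$;
- the triples $(3,4,5)$ and $(2,4,5)$ give $[34][24]\ge0$;
- the triple $(2,3,4)$ gives $[23][34]<0$.

It follows that $[24]=0$. For the far pair $(1,4)$ we then have $v_4\in H_1$ and $v_1\notin H_1$, which forces $\tau_1=1$. Thus $\tau_2=1$, so $v_4$ is a multiple of $v_3$. This contradicts admissibility. □

**Remark 1** The obvious choices of directions do not give Theorem 5.

(1) The combs of period $k$ are safe for neither sign if $k\ge2$ and $n\ge k+2$. For $b=a+k+1$, the hyperplane $H_a$ contains $v_b$ but not $v_a$, and $H_{a+1}$ contains $v_a$ but not $v_b$. Thus $\tau_a=1$ and $\tau_{a+1}=0$.

(2) The direct extension of [3] uses the polynomials of degree less than $k$. Here $\nu_s^Tv_j=\prod_{i=s+1}^{s+k-1}(j-i)$, so $(-1)^k\xi_s$ is positive and nondecreasing, and $\eta_s$ is positive and nonincreasing. These directions are therefore safe exactly for the sign $(-1)^{k+1}$. In particular, they fail for Stieltjes matrices in the pentadiagonal case.

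Since $V_{k+1}^+$ is $V_k^-$ with one added column, one more gradient difference encloses $G$ from both sides.

**Corollary 1** *Let $2\le k\le n-2$, and let $G$ be symmetric with $G_{ab}\le0$ for $b-a\ge k$. Then the $k+1$ products $GV_{k+1}^+$ determine $C\in\mathcal B_k$ and $C'\in\mathcal B_{k+1}$ with $C'\preceq G\preceq C$.*

**Proof** Take $C=P_{V_k^-}(G)$ and $C'=P_{V_{k+1}^+}(G)$. Apply part (1) of Theorem 5 to $G$ and part (2) to $-G$. □

## 4 Comparison with the optimal band preconditioner

Diagonal preconditioning is justified in [11] by a bound of van der Sluis [14], which compares it with the best diagonal preconditioner. We now prove a comparison of this kind for $V_k^-$, on matrices of nonlocal diffusion type.

In this section $k\ge2$, $q=k-1$ and $V=V_k^-$. Let $k\le L\le n-1$, let $\omega_1\ge\dots\ge\omega_L>0$, and put $\omega_r=0$ for $r>L$. We assume that $G$ is positive definite and that, for some $\Lambda\ge1$,

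$$\omega_{|i-j|}\le-G_{ij}\le\Lambda\omega_{|i-j|}\quad(i\ne j),\qquad(Ge)_i\ge0\quad(1\le i\le n).\tag{10}$$

The case $\Lambda=1$ is that of a decreasing Toeplitz kernel. Define

$$M=\sum_{r=1}^Lr^2\omega_r,\qquad M_0=\sum_{r=1}^L\min(r,q)^2\omega_r,\qquad M_1=\sum_{r=k}^Lr^2\omega_r .$$

For $u\in\mathbb R^n$ put $E_r=\sum_{j=1}^{n-r}(u_{j+r}-u_j)^2$ and $\overline E=\max_{1\le r\le q}E_r$. We have

$$u^TGu=\sum_i(Ge)_iu_i^2+\sum_{i<j}|G_{ij}|(u_i-u_j)^2\ge\sum_r\omega_rE_r .\tag{11}$$

**Lemma 2** *For $k\le r\le n-1$,*

$$\sum_{a=1}^{n-r}u^TS_{a,a+r}u\le\frac{4r^2}{q^2}\,\overline E .$$

**Proof** Let $b=a+r$ and write $r=pq+\rho$ with $1\le\rho\le q$. Put $\varphi_s=(v_b-v_a)^T\lambda_s$, $\tau_{a-1}=0$ and $\tau_{b-q}=1$. By (3), $\varphi_{s+1}-\varphi_s=c_sd_s$, so the step function in (8) equals $\varphi_s-\varphi_a$ on $(\tau_{s-1},\tau_s)$. Adding a constant does not change its variance, and therefore

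$$u^TS_{ab}u\le\sum_{s=a}^{b-q}(\tau_s-\tau_{s-1})\varphi_s^2 .\tag{12}$$

The weights are nonnegative and sum to one. By (9), they depend only on $r$ and $s-a$, and they vanish unless $s$ is congruent to $a$ or $b$ modulo $q$.

The vector $y=V\lambda_s$ agrees with $u$ at $s,\dots,s+q$ and satisfies $y_{j+q}-y_j=u_{s+q}-u_s$ for all $j$. Since $\varphi_s=y_b-y_a$,

$$\varphi_s=p(u_{s+q}-u_s)+\begin{cases}u_{s+\rho}-u_s,&q\mid s-a,\\u_{s+q}-u_{s+q-\rho},&q\mid s-b.\end{cases}$$

Fix $i=s-a$ with nonzero weight and let $a$ vary. The triangle inequality gives $\sum_a\varphi_{a+i}^2\le(p+1)^2\overline E$. As $p+1=\lceil r/q\rceil\le2r/q$, summing (12) over $a$ proves the lemma. □

**Lemma 3** *It holds that $M_0\overline E\le16q^2\sum_r\omega_rE_r$ and $\sum_r(n-r)r^2\omega_r\ge nM/4$.*

**Proof** Both inequalities are linear in $\omega$. By monotonicity it suffices to take $\omega_r=1$ for $r\le l$ and $\omega_r=0$ for $r>l$, where $1\le l\le n-1$. Put

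$$A=\sum_{r\le l}E_r,\qquad N_j=\sum_{i:\,|i-j|\le l}(u_i-u_j)^2,$$

so that $\sum_jN_j=2A$.

Let $\rho\le l$. Each pair $j,j+\rho$ lies in a set of $l+1$ consecutive indices. Summing $(u_{j+\rho}-u_j)^2\le2(u_i-u_j)^2+2(u_i-u_{j+\rho})^2$ over $i$ in this set gives

$$(l+1)(u_{j+\rho}-u_j)^2\le2N_j+2N_{j+\rho}.$$

Hence $E_\rho\le8A/(l+1)$. If $l\ge q$, the first inequality follows from $M_0\le lq^2$.

If $l<q$, every $\rho\le q$ is a sum of at most $2q/l$ positive integers not exceeding $l$. Since $\sqrt{E_\rho}$ is subadditive in $\rho$, we get $\overline E\le32q^2A/(l^2(l+1))$. The first inequality now follows from $M_0=l(l+1)(2l+1)/6\le l^2(l+1)/2$.

The second inequality follows from

$$\sum_{r\le l}r^3=\frac{3l(l+1)}{2(2l+1)}\sum_{r\le l}r^2\le\frac{3n}4\sum_{r\le l}r^2 .\qquad\square$$

We also use Bernstein's inequality [15]: a trigonometric polynomial $Q$ of degree at most $q$ satisfies $\max|Q'|\le q\max|Q|$.

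**Theorem 6** *Let $G$ be positive definite and satisfy (10), and let $C=P_{V_k^-}(G)$. Then*

$$G\preceq C\preceq\Big(1+64\Lambda\frac{M_1}{M_0}\Big)G .\tag{13}$$

*If in addition*

$$L^2\,e^TGe\le\Lambda nM_0,\tag{14}$$

*then*

$$\kappa_k^*(G)\ge\frac{M}{110\Lambda M_0},\qquad\kappa(C^{-1}G)\le7150\,\Lambda^2\,\kappa_k^*(G).\tag{15}$$

**Proof** The left inequality in (13) is Theorem 5. The matrices $S_{ab}$ are positive semidefinite by (8). Using (5), Lemma 2, Lemma 3 and (11) in turn, we obtain

$$u^T(C-G)u\le\Lambda\sum_{r\ge k}\omega_r\sum_au^TS_{a,a+r}u\le\frac{4\Lambda M_1}{q^2}\overline E\le64\Lambda\frac{M_1}{M_0}\,u^TGu .$$

This proves (13).

Now assume (14), and let $B\in\mathcal B_k$ satisfy $G\preceq B\preceq\kappa G$. Put $\gamma=e^TGe$ and $\chi(\theta)=4\sin^2(\theta/2)$. For the complex vector $z$ with $z_j=\exp(\mathrm ij\theta)$, let $f_G(\theta)=z^*Gz$ and $f_B(\theta)=z^*Bz$. Then $f_G\le f_B\le\kappa f_G$. By the identity in (11),

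$$f_G(\theta)=\gamma+\sum_{r=1}^LW_r\chi(r\theta),\qquad W_r=\sum_a|G_{a,a+r}|,$$

where $(n-r)\omega_r\le W_r\le\Lambda n\omega_r$.

The function $f_B$ is a polynomial in $\cos\theta$ of degree at most $q$. Hence so is

$$Q(\theta)=\frac{f_B(\theta)-f_B(0)}{\chi(\theta)} .$$

Both $f_B(\theta)$ and $f_B(0)$ lie between $0$ and $\kappa f_G(\theta)$, so $|Q|\le\kappa f_G/\chi$.

Let $|Q|$ attain its maximum $\Gamma$ over the real line at $\theta_0\in[0,\pi]$, and put $\theta_1=\max(\theta_0,1/q)$. We have $Q'(\theta_0)=0$, and $|Q''|\le q^2\Gamma$ by Bernstein's inequality. Since $|\theta_1-\theta_0|\le1/q$, Taylor's formula gives $|Q(\theta_1)|\ge\Gamma/2$. Moreover,

$$\chi(\theta_1)\ge\chi(1/q)\ge\frac{11}{12q^2},\qquad\frac{\chi(r\theta_1)}{\chi(\theta_1)}\le\min\Big(r^2,\frac4{\chi(\theta_1)}\Big)\le\frac{48}{11}\min(r,q)^2 .$$

Together with (14) and $q\le L$, these bounds give

$$\Gamma\le2\kappa\Big(\frac{12}{11}q^2\gamma+\frac{48}{11}\Lambda nM_0\Big)\le11\kappa\Lambda nM_0 .$$

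Finally take $\theta=\pi/L$. Then $\chi(r\theta)\ge4r^2/L^2$ for $r\le L$, and $\chi(\theta)\le\pi^2/L^2$. By Lemma 3 and (14),

$$nM\le L^2f_G(\theta)\le L^2f_B(\theta)\le\kappa L^2\gamma+\pi^2\Gamma\le(1+11\pi^2)\kappa\Lambda nM_0 .$$

Since $1+11\pi^2<110$, the first inequality in (15) follows. The second follows from it, because (13) gives $\kappa(C^{-1}G)\le65\Lambda M/M_0$. □

**Remark 2** The comparison in (15) is with all positive definite matrices in $\mathcal B_k$, not only Toeplitz ones. The constants have not been optimized. Condition (14) holds in two standard situations.

(1) The row sums of $G$ are at most $M_0/L^2$, as in a weakly regularized problem with free boundary.

(2) $G$ is the Toeplitz matrix with off-diagonal elements $-\omega_r$ and diagonal $2\sum_r\omega_r$, and $n\ge2L^3$. Here $e^TGe=2\sum_rr\omega_r\le2LM_0$.

For the kernel $\omega_r=r^{-1-\alpha}$, $r\le L$, with $0<\alpha<2$, Theorem 6 shows under (14) that both condition numbers are of order $(L/k)^{2-\alpha}$, with constants depending only on $\alpha$ and $\Lambda$. Without (14) we make no claim of near-optimality.

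## 5 Implementation notes

The matrix $C=P_{V_k^-}(G)$ costs $k$ gradient differences and $O(nk)$ arithmetic operations, as does the preconditioner of [11]. Let $q=k-1$. Let $y^{(j)}$ be the product of $G$ with the comb of period $q$ containing the index $j$, and let $w$ be the product of $G$ with the ramp. Solving row $i$ of (2) gives, for $i=1,\dots,n$ in turn,

$$\begin{aligned}C_{i,i+\rho}&=y_i^{(i+\rho)}-C_{i,i+\rho-q},\qquad1\le\rho\le q-1,\\C_{i,i+q}&=\frac1q\Big(w_i-i\sum_{j=1}^qy_i^{(j)}-\sum_{-q\le\rho<q,\ \rho\ne0}\rho\,C_{i,i+\rho}\Big),\\C_{ii}&=y_i^{(i)}-C_{i,i-q}-C_{i,i+q}.\end{aligned}$$

Elements to the left of the diagonal are known by symmetry. Elements with an index outside $1,\dots,n$ are set to zero and are not computed.

These formulas are continuous in the data. Suppose that $G$ is positive definite and nonpositive outside the band, and that the limits in (1) are replaced by difference quotients. Then the computed matrix is positive definite for all sufficiently small $\varepsilon$.

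With exact products and the same sign condition, a factorization of the preconditioner also gives information about a Hessian matrix of unknown definiteness. Since $C\succeq G$, every direction of negative curvature of $C$ is one of $G$. If instead the matrix $C'$ of Corollary 1 is positive definite, then so is $G$, and $\kappa(C^{-1}G)$ is at most the largest eigenvalue of $(C')^{-1}C$. This bound involves only band matrices.

The formula for $C_{i,i+q}$ subtracts quantities that grow with $i$, so it is likely to be more sensitive to errors in the differences than the formulas that use combs alone. We have not analysed rounding errors, and we report no numerical experiments.
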